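\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newcommand{\svee}{\varovee}
\newcommand{\swedge}{\varowedge}
\newcommand{\bigsvee}{\operatornamewithlimits{\varovee}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cho}{\mathcal{C}}
\newcommand{\sug}{\mathcal{S}}
\newcommand{\symsug}{\check{\mathcal{S}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\title{Ordinal counterparts of Cumulative Prospect Theory\\ and the classification of the symmetric ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a linearly ordered scale with a central zero, we look for the functionals that can play the role of Cumulative Prospect Theory (CPT). We call \emph{ordinal counterpart} of CPT a functional valued in the scale which depends only on the decumulative functions of gains and losses, commutes with order automorphisms, is normalized and non degenerate, and whose strict preferences on any finite set of acts are shared by some CPT model. The symmetric Sugeno integral, which was designed for this role, fails the last requirement, whatever computation rule is used in it. We show that there are finitely many ordinal counterparts, and that each agrees with the symmetric Sugeno integral unless gains and losses have the same Sugeno integral. Exactly eleven are symmetric in gains and losses, and we give them explicitly. Just one of the eleven treats outcomes and likelihoods alike, and it is expressed by the strong computation rule. Exactly six counterparts evaluate gains and losses separately, and none of these is symmetric.
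\end{abstract}

\section{Introduction}
Let $L^+$ be a chain with bottom $0$ and top $1$, and let $L$ be obtained by attaching a reversed copy of $L^+$ below $0$. Grabisch \cite{gra04} equipped $L$ with a \emph{symmetric maximum} $\svee$ and a \emph{symmetric minimum} $\swedge$, which imitate the sum and the product of real numbers. The law $x\svee(-x)=0$ prevents $\svee$ from being associative, so a long sum has to be evaluated by a \emph{computation rule}.

\bigskip

The purpose of this structure lies in decision making. Cumulative Prospect Theory \cite{tvka92} evaluates an act $f$ on a finite set of states by
\begin{equation}\label{eq:cpt}
\cho_{W^+}\big((u\circ f)^+\big)-\cho_{W^-}\big((u\circ f)^-\big),
\end{equation}
where $\cho$ is the Choquet integral, $W^+,W^-$ are real capacities, and $u$ is a non decreasing real function with $u(0)=0$. We call (\ref{eq:cpt}) a \emph{CPT functional}. The declared aim of \cite{gra04} is an ordinal counterpart of this theory. The candidate put forward there and in \cite{gra03} is the \emph{symmetric Sugeno integral}
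\begin{equation}\label{eq:symsug}
\symsug_v(f):=\sug_v(f^+)\svee\big(-\sug_v(f^-)\big),
\end{equation}
where $\sug_v$ is the Sugeno integral for an $L^+$-valued capacity $v$. Variants based on several computation rules are given in \cite{gra03}.

The link between (\ref{eq:cpt}) and (\ref{eq:symsug}) is an analogy of formulas. For gains alone there is a stronger link. Following work of Fargier and Sabbadin \cite{fasa05}, Dubois and Fargier \cite{dufa09} showed that on a finite scale the Sugeno integral is \emph{refined} by a Choquet integral: the numerical model breaks some ties of the ordinal one, and shares all its strict preferences. We take this property as the meaning of the word ``counterpart''. We therefore ask for all $L$-valued functionals which, like CPT, depend only on the decumulative functions of gains and losses, and which
\begin{itemize}
\item[(\textbf{A1})] use only the order of the scale,
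\item[(\textbf{A2})] give the natural values to sure outcomes and to bets,
\item[(\textbf{A3})] accept some mixed act and reject another, both avoiding the top grade,
\item[(\textbf{A4})] are refined by some CPT functional on each finite set of acts.
\end{itemize}
The exact formulation is Definition~\ref{def:cp}. It postulates neither a maximum nor a minimum, nor even monotonicity. Our results are the following.
\begin{enumerate}
\item The symmetric Sugeno integral violates (\textbf{A4}), already with three states and a five-point scale. No choice of computation rule restores (\textbf{A4}) (Proposition~\ref{prop:paradox}).
\item There are finitely many counterparts. All of them equal $\symsug_v(f)$ when $\sug_v(f^+)\neq\sug_v(f^-)$ (Theorem~\ref{th:rep}). Away from ties, the Sugeno integral and the symmetric maximum are thus consequences of CPT.
\item Exactly eleven counterparts are symmetric, that is, change sign with the act (Theorem~\ref{th:main}). Only one of them is unchanged when outcomes and likelihoods exchange roles, and it is built on the strong rule of \cite{gra04} (Corollary~\ref{cor:strong}).
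\item Exactly six counterparts are functions of the value of the gains and the value of the losses. None of them is symmetric (Theorem~\ref{th:sep}).
\end{enumerate}
We do not enumerate the counterparts lying outside these two classes.

\bigskip

Ordinal integrals on bipolar scales have been constructed by Denneberg and Grabisch \cite{degr04}, and characterized through functional equations by Greco and Rindone \cite{grri13}. The closest link with CPT that we know is due to Dubois, Fargier and Bonnefon \cite{dufabo08}. For arguments which are simply for or against a decision, with ordinal importance, they axiomatize a lexicographic counting rule and show that it is a case of CPT. The strong rule is also known to be a limit of rescaled real sums, by work of Mesiar and Komornikov\'a (see \cite{gra04}) and of Briec \cite{bri13}. Our existence proofs use the same idea of rapidly growing scales as these works and \cite{fasa05,dufa09}. The new part is the converse, where the numerical model is arbitrary. It combines order invariance, a classical requirement in aggregation theory \cite{mame09}, with the indiscernible sequences of Ehrenfeucht and Mostowski \cite{ehmo56}. See Bukh and Matou\v{s}ek \cite{buma14} for such sequences of real numbers.

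\bigskip

Section~2 contains the definitions, and Section~3 tests the symmetric Sugeno integral. Section~4 represents every counterpart as an order of magnitude. Sections~5 and~6 treat the symmetric and the separable counterparts, and Section~7 draws some consequences.

\section{Preliminaries}
We take $L^+=[0,1]$ and $L=[-1,1]$, using only their order and the reflection. Elements of $L^+$ are \emph{grades}, and $I:=\,]0,1[$. For $x,y\in L$, $x\svee y$ is $0$ if $y=-x$, and otherwise the one of $x,y$ with the larger absolute value. Also $x\swedge y:=\sign(x)\sign(y)\,(|x|\wedge|y|)$. The \emph{strong rule} $\langle x_1,\dots,x_n\rangle_0$ cancels opposite terms in pairs and returns a remaining term of largest absolute value, or $0$ if none remains.

\bigskip

For grades $t,p$ put $[t\times p]:=\,]0,t]\times\,]0,p]$. A \emph{diagram} is a finite union of such rectangles, and a \emph{prospect} is a pair of diagrams. Let $S$ be a finite set, $v:2^S\to L^+$ a capacity (isotone, with $v(\emptyset)=0$ and $v(S)=1$), and $f:S\to L$ an act. The prospect of $(v,f)$ is $(G,H)$, where
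\[
G:=\{(t,p)\in\,]0,1]^2\mid p\leq v(f\geq t)\},\qquad
H:=\{(t,p)\in\,]0,1]^2\mid p\leq v(f\leq -t)\}.
\]
The first coordinate is an outcome and the second a likelihood. For a diagram $G$ and a grade $s>0$ we set, with $\max\emptyset:=0$,
\begin{gather*}
G(s):=\max\{p\mid(s,p)\in G\},\qquad G^*(s):=\max\{t\mid(t,s)\in G\},\\
\sug(G):=\max\{s\mid(s,s)\in G\}.
\end{gather*}
For the prospect of $(v,f)$ we have $\sug(G)=\sug_v(f^+)$ and $\sug(H)=\sug_v(f^-)$. Hence (\ref{eq:symsug}) equals $\symsug(G,H):=\sug(G)\svee(-\sug(H))$.

A \emph{subscale} is a finite set $K$ of grades containing $0$ and $1$. A prospect is \emph{on} $K$ if its diagrams are unions of rectangles $[t\times p]$ with $t,p\in K$. A function $C$ \emph{refines} a function $V$ on a set $F$ if $V(f)>V(g)$ implies $C(f)>C(g)$ for all $f,g\in F$.

\begin{defn}\label{def:cp}
Let $V$ map prospects to $L$, and let $V_v(f)$ be its value at the prospect of $(v,f)$. We call $V$ an \emph{ordinal counterpart of CPT}, or a \emph{counterpart} for short, if the following hold.
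\begin{itemize}
\item[(\textbf{A1})] $V(\phi G,\phi H)=\phi V(G,H)$ for every increasing bijection $\phi$ of $L^+$. Here $\phi$ acts on both coordinates, and $\phi(-t):=-\phi(t)$.
\item[(\textbf{A2})] If $G=[t\times1]$ or $G=[1\times t]$ with $t\in L^+$, then $V(G,\emptyset)=t$ and $V(\emptyset,G)=-t$.
\item[(\textbf{A3})] Among the prospects whose two diagrams are non empty and contained in $I^2$, one has a positive value and one has a negative value.
\item[(\textbf{A4})] For every finite $S$, every capacity $v$ on $S$ and every finite set $F$ of acts, some CPT functional refines $V_v$ on $F$.
\end{itemize}
We say that $V$ is \emph{symmetric} if $V(H,G)=-V(G,H)$ for all prospects, and \emph{separable} if $V(G,H)$ is a function of $V(G,\emptyset)$ and $V(\emptyset,H)$.
\end{defn}

In (\textbf{A4}), the utility and the two real capacities may depend on $S$, $v$ and $F$ in any way. Condition (\textbf{A3}) excludes, for instance, letting every loss outweigh every gain.

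\begin{rem}
The interval is only a convenient way of treating all finite scales together. By (\textbf{A1}), a prospect on $K$ has its value in $K\cup-K$, since any other grade is moved by some $\phi$ fixing $K$. So a mapping satisfying (\textbf{A1}) amounts to one functional for each finite scale, such that inserting unused grades does not change the result.
\end{rem}

\section{The symmetric Sugeno integral is not a counterpart}
The mapping $\symsug$ is symmetric and separable, and it satisfies (\textbf{A1})--(\textbf{A3}). It does not satisfy (\textbf{A4}).

\begin{prop}\label{prop:paradox}
Let $S=\{1,2,3\}$ and $0<r<s<t<1$, and let $v$ be a maxitive capacity on $S$.
\begin{itemize}
\item[(i)] If $v$ takes the values $s,1,s$ on the singletons, no CPT functional refines $\symsug_v$ on the acts valued in $\{0,\pm s,\pm1\}$.
\item[(ii)] If $v$ takes the values $s,1,1$ on the singletons, no CPT functional refines $\symsug_v$ on the acts valued in $\{0,\pm r,\pm s,\pm t,\pm1\}$ with at most one positive and at most one negative coordinate.
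\end{itemize}
\end{prop}
\begin{proof}
Suppose that a functional $C$ of the form (\ref{eq:cpt}) is a refinement.

(i) The mapping $f\mapsto-C(-f_3,-f_2,-f_1)$ is also a CPT refinement, so we may assume that $\ell:=-C(0,0,-s)\leq C(s,0,0)$. Consider the non negative numbers
\[
x=u(s),\quad x'=u(1)-u(s),\quad y=W^+(\{1\}),\quad y'=W^+(\{1,2\})-y.
\]
Thus $\ell\leq xy$. From $\symsug_v(1,1,-s)=1>s=\symsug_v(1,s,0)$ we get $x'y'>\ell$. From $\symsug_v(s,0,0)=s>0=\symsug_v(1,s,-s)$ we get $\ell>xy'+x'y$. Hence
\[
xy\cdot x'y'>(xy'+x'y)^2\geq4\,xy\cdot x'y',
\]
which is impossible.

(ii) The integral gives the following strict preferences. The values compared are shown on the right.
\begin{align*}
(0,1,-t)&\succ(0,s,0)&&(1>s),\\
(0,0,0)&\succ(0,s,-t)&&(0>-t),\\
(r,0,0)&\succ(1,0,-s)&&(r>0),\\
(s,0,-s)&\succ(0,0,-r)&&(0>-r),\\
(s,0,-r)&\succ(r,0,0)&&(s>r).
\end{align*}
Adding the first two inequalities for $C$ gives $(u(1)-2u(s))W^+(\{2\})>0$. Adding the last three gives $(2u(s)-u(1))W^+(\{1\})>0$. These are incompatible.
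\end{proof}

\begin{rem}
The variants of \cite{gra03} apply a computation rule to the rank-ordered or to the M\"obius expression of the integral. For the acts in (ii) these expressions have at most two non zero terms, so every rule returns $\symsug_v$. All such variants therefore fail (\textbf{A4}).
\end{rem}

\section{Counterparts as orders of magnitude}
\subsection{Calibrations}
Let $K$ be a subscale or $L^+$ itself. A \emph{calibration} on $K$, in an ordered field $R$, consists of an element $\lambda>0$ and four non decreasing mappings $a,b,c,d:K\to R$, each sending $0$ to $0$ and $1$ to $1$. Here $a,c$ are utilities for gains and losses, and $b,d$ are weighting functions. Let $\mu^+$ and $\mu^-$ be the finitely additive measures giving to the cell $]t',t]\times\,]p',p]$ the respective masses
\[
(a_t-a_{t'})(b_p-b_{p'})\qquad\text{and}\qquad\lambda(c_t-c_{t'})(d_p-d_{p'}).
\]
We put $C(G,H):=\mu^+(G)-\mu^-(H)$. When $R=\mathbb{R}$, this is (\ref{eq:cpt}) with
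\begin{equation}\label{eq:dict}
u(t)=a_t,\quad u(-t)=-\lambda c_t,\quad W^+=b\circ v,\quad W^-=d\circ v.
\end{equation}

A calibration on $L^+$ is \emph{homogeneous} if, for every polynomial $P$ with integer coefficients, the sign of
\[
P(\lambda,a_{t_1},b_{t_1},c_{t_1},d_{t_1},\dots,a_{t_n},b_{t_n},c_{t_n},d_{t_n})
\]
is the same for all $t_1<\dots<t_n$ in $I$. It is \emph{steep} if it is homogeneous and, for all $r<t$ in $I$,
\begin{equation}\label{eq:steep}
a_tb_t>\lambda c_rd_r+\max(a_r,b_r),\qquad
\lambda c_td_t>a_rb_r+\lambda\max(c_r,d_r).
\end{equation}

\begin{lem}\label{lem:cal}
Every counterpart $V$ is refined, on all prospects, by the functional $C$ of a steep calibration.
\end{lem}
\begin{proof}
\emph{Step 1: a real calibration on each subscale.} Let $K=\{0=t_0<\dots<t_k=1\}$. Take $S=\{1,\dots,2k\}$ and $v(A):=t_{\min(|A|,k)}$. By (\textbf{A4}), some CPT functional refines $V_v$ on all acts valued in $K\cup-K$. Since $V_v$ is invariant under permutations of $S$, the average of this functional over all permutations is again a refinement. The Choquet integral is linear in the capacity, so the average has the form (\ref{eq:cpt}), with $W^\pm(A)$ depending only on $|A|$.

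Put $a_t:=u(t)$ and $c_t:=-u(-t)$, and let $b_{t_j},d_{t_j}$ be the values of $W^+,W^-$ on sets of size $j\leq k$. Any prospect $(G,H)$ on $K$ is the prospect of the act
\[
f(j):=G^*(t_j),\qquad f(k+j):=-H^*(t_j)\qquad(1\leq j\leq k).
\]
The value (\ref{eq:cpt}) of this act is
\[
\sum_{j=1}^k(a_{t_j}-a_{t_{j-1}})\,b_{G(t_j)}-\sum_{j=1}^k(c_{t_j}-c_{t_{j-1}})\,d_{H(t_j)}.
\]
By (\textbf{A2}), $a_1b_1>0$ and $c_1d_1>0$. Set $\lambda:=c_1d_1/(a_1b_1)$ and divide each of $a,b,c,d$ by its value at $1$. This gives a real calibration refining $V$ on the prospects on $K$.

\emph{Step 2: homogeneity.} Add to the language of ordered fields constants $\lambda$ and $a_t,b_t,c_t,d_t$ for $t\in L^+$. Consider the sentences stating that they form a homogeneous calibration refining $V$. A finite set of these sentences mentions finitely many polynomials, and only grades from some subscale $K$.

Apply Step 1 to a much larger subscale $K'$. By Ramsey's theorem, $K'$ contains a subscale $K''$ with $|K''|=|K|$ such that each of these polynomials has constant sign on the increasing tuples of $K''\cap I$. Compose the calibration with an increasing bijection of $L^+$ carrying $K$ onto $K''$. By (\textbf{A1}), the result satisfies the finite set of sentences. By the compactness theorem, all the sentences hold together in some ordered field.

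\emph{Step 3: steepness.} Let $(G,H)$ be a prospect of positive value as in (\textbf{A3}). Choose $r<t$ in $I$ with $G\subseteq[t\times t]$, $[r\times r]\subseteq H$ and $r<V(G,H)$. By (\textbf{A2}),
\[
a_tb_t-\lambda c_rd_r\geq C(G,H)>\max(a_r,b_r).
\]
Homogeneity extends this to all $r<t$ in $I$. The prospect of negative value gives the second inequality of (\ref{eq:steep}) in the same way.
\end{proof}

\subsection{The level of an element}
Fix a steep calibration and put $e_t:=a_tb_t$. The \emph{level} of $x\in R$ is the element of $L$ given by
\[
\Lambda(x):=\sign(x)\,\sup\{t\in I\mid e_t<|x|\},\qquad\sup\emptyset:=0.
\]
The mapping $\Lambda$ is odd and non decreasing. Let $\mathcal{O}$ be the set of $x\in R$ such that $|x|e_t<1$ for all $t\in I$. The operations $\svee$ and $\swedge$ now appear as the images of sum and product.

\begin{lem}\label{lem:level}\mbox{}
\begin{itemize}
\item[(i)] Always $|\Lambda(x+y)|\leq|\Lambda x|\vee|\Lambda y|$. Moreover $\Lambda(x+y)=\Lambda x\svee\Lambda y$, unless $\Lambda x=-\Lambda y\neq0$.
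\item[(ii)] $\mathcal{O}$ is a subring containing every $x$ with $|x|\leq1$, and $\Lambda(xy)=\Lambda x\swedge\Lambda y$ for $x,y\in\mathcal{O}$.
\item[(iii)] $\lambda\in\mathcal{O}$ and $\Lambda\lambda=1$. For every grade $t$, each of $a_t,b_t,c_t,d_t$ has level $t$.
\item[(iv)] Let $x$ be given by a fixed rational expression, with rational coefficients, in $\lambda$ and the values of $a,b,c,d$ at $t_1<\dots<t_n$ in $I$. Then $\Lambda x$ is one of $0,\pm t_1,\dots,\pm t_n,\pm1$, and its place in this list does not depend on the choice of the $t_i$.
\end{itemize}
\end{lem}
\begin{proof}
Let $r<r'<t$ in $I$. By (\ref{eq:steep}), $e_t>\max(a_r,b_r)\geq0$ and $e_t>\lambda c_{r'}d_{r'}+a_{r'}>2e_r$. Hence
\begin{equation}\label{eq:growth}
0<e_r<1,\qquad 2e_r<e_t,\qquad e_r<e_t^2\qquad(r<t\text{ in }I).
\end{equation}

(i) If $|\Lambda x|\vee|\Lambda y|<r<t<1$, then $|x+y|\leq2e_r<e_t$. This proves the inequality. If $|\Lambda x|>|\Lambda y|$, then $x+y$ has the sign of $x$, and the inequality applied to $x=(x+y)-y$ gives $\Lambda(x+y)=\Lambda x$. If $\Lambda x=\Lambda y\neq0$, then $x$ and $y$ have the same sign and $|x+y|\geq|x|$. If both levels are $0$, the inequality suffices.

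(ii) For $x,y\in\mathcal{O}$ and $r<t$ in $I$, we have $|x+y|e_r<2e_r/e_t<1$ and $|xy|e_r<e_r/e_t^2<1$. So $\mathcal{O}$ is a subring, and it contains every $x$ with $|x|\leq1$ because $e_r<1$. If $0<r<t<|\Lambda x|\wedge|\Lambda y|$, then $|xy|>e_t^2>e_r$. If $|\Lambda x|<r<t<1$, then $|xy|\leq e_r/e_t<e_t$, and likewise for $y$. Thus $|\Lambda(xy)|=|\Lambda x|\wedge|\Lambda y|$.

(iii) Let $r<t<t'$ in $I$. By (\ref{eq:steep}), used with an intermediate grade where needed, each of $a_t$, $b_t$, $\lambda c_t$, $\lambda d_t$, $\lambda c_td_t$ lies strictly between $e_r$ and $e_{t'}$. So they all have level $t$. Furthermore
\[
e_r<\lambda c_t\leq\lambda=\frac{(\lambda c_t)(\lambda d_t)}{\lambda c_td_t}<\frac1{e_r}.
\]
As $r$ is arbitrary, $\lambda\in\mathcal{O}$ and $\Lambda\lambda=1$. By (ii), $c_t$ and $d_t$ have level $t$. The cases $t=0,1$ are clear.

(iv) By homogeneity, the sign of $x$ is fixed, and whether $e_t<|x|$ depends only on the position of $t$ relative to $t_1,\dots,t_n$.
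\end{proof}

\begin{exmp}\label{ex:poly}
Let $R=\mathbb{Q}(\eps_t\mid t\in I)$, where the $\eps_t$ are indeterminates. Give a polynomial in $\eps_{t_1},\dots,\eps_{t_n}$, with $t_1<\dots<t_n$, the sign of the coefficient whose exponent vector is lexicographically least. This orders $R$. Each $\eps_r$ is positive and smaller than every positive element of $\mathbb{Q}(\eps_t\mid t>r)$.

Take a rational $\lambda>0$. For $t\in I$, let $a_t,b_t,c_t,d_t$ be four fixed rational polynomials in $\eps_t$, without constant term and with positive lowest coefficient. The description of the order shows that this is a steep calibration, and that $\Lambda\eps_t=t$.
\end{exmp}

\subsection{The representation theorem}
For grades $s\leq p\wedge q$, the \emph{hook} $h(s;p,q)$ is the diagram $[s\times p]\cup[q\times s]$. For $\bp=(p,q,p',q')$ and $0\leq s\leq\min\bp$ we write
\[
\Phi(s;\bp):=C\big(h(s;p,q),\,h(s;p',q')\big).
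\]
Consider a prospect $(G,H)$ on $\{0=t_0<\dots<t_k=1\}$ with $\sug(G)=\sug(H)=t_m$. For $0<s\leq t_m$ put
\begin{equation}\label{eq:profile}
\bp(s):=\big(G(s),G^*(s),H(s),H^*(s)\big).
\end{equation}
All four entries are at least $s$, and $\bp(s)$ is constant on each interval $]t_{j-1},t_j]$. For $1\leq j\leq m$, the points of $G$ whose smaller coordinate lies in $]t_{j-1},t_j]$ form the set
\[
h\big(t_j;G(t_j),G^*(t_j)\big)\setminus h\big(t_{j-1};G(t_j),G^*(t_j)\big).
\]
These sets partition $G$, and the same holds for $H$. Therefore
\begin{equation}\label{eq:hooks}
C(G,H)=\sum_{j=1}^m\Big(\Phi\big(t_j;\bp(t_j)\big)-\Phi\big(t_{j-1};\bp(t_j)\big)\Big).
\end{equation}

\begin{thm}\label{th:rep}
A mapping $V$ from prospects to $L$ is a counterpart if and only if $V=\Lambda\circ C$ for some steep calibration. Moreover:
\begin{itemize}
\item[(i)] Every counterpart is isotone in $G$ and antitone in $H$, and satisfies $V(G,H)=\symsug(G,H)$ whenever $\sug(G)\neq\sug(H)$.
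\item[(ii)] There are finitely many counterparts.
\end{itemize}
\end{thm}
\begin{proof}
Let $V$ be a counterpart, with a calibration given by Lemma~\ref{lem:cal}. For $z\in L$ let $P_z$ be the prospect of the constant act $z$. Then $V(P_z)=z=\Lambda C(P_z)$, by (\textbf{A2}) and Lemma~\ref{lem:level}. Since $C$ refines $V$, the inequality $V(G,H)<z$ implies $\Lambda C(G,H)\leq z$, and $V(G,H)>z$ implies $\Lambda C(G,H)\geq z$. As $L$ is densely ordered, $V=\Lambda\circ C$.

Now let $V=\Lambda\circ C$ for any steep calibration. Monotonicity is clear. If $s=\sug(G)$, then $[s\times s]\subseteq G\subseteq h(s;1,1)$, so that
\begin{equation}\label{eq:sandwich}
a_sb_s\leq\mu^+(G)\leq a_s+b_s.
\end{equation}
Hence $\Lambda\mu^+(G)=\sug(G)$, and likewise $\Lambda\mu^-(H)=\sug(H)$. Lemma~\ref{lem:level}\,(i) now gives (i), which implies (\textbf{A2}) and (\textbf{A3}). Lemma~\ref{lem:level}\,(iv) gives (\textbf{A1}).

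For (\textbf{A4}), take a subscale $K$ containing the values of $v$ and the absolute values taken by the acts of $F$. Since $\Lambda$ is non decreasing, $C$ refines $V$. Being a calibration on $K$ which refines $V$ is a finite system of polynomial equations and inequalities with integer coefficients. By Tarski's transfer principle \cite{bcr98}, such a system has a real solution as soon as it has one in some ordered field. Formula (\ref{eq:dict}), with $u$ interpolated between grades, gives the required functional.

It remains to prove (ii), for which only the case $\sug(G)=\sug(H)=t_m>0$ matters. Since $\Phi(0;\bp)=0$, we can regroup (\ref{eq:hooks}) as $D_1+\dots+D_m$, where
\[
D_m:=\Phi\big(t_m;\bp(t_m)\big),\qquad
D_j:=\Phi\big(t_j;\bp(t_j)\big)-\Phi\big(t_j;\bp(t_{j+1})\big)\quad(j<m).
\]
We have $|\Lambda D_j|\leq t_j$, and $D_j$ involves at most nine grades, all at least $t_j$. By Lemma~\ref{lem:level}\,(iv), $\Lambda D_j$ is $t_j$, $0$ or $-t_j$. Which case occurs depends only on whether $j=m$, on how these grades compare with each other, and on which of them equal $1$. By Lemma~\ref{lem:level}\,(i), $V(G,H)$ is the last non zero $\Lambda D_j$, or $0$ if there is none. So $V$ is determined by a table of signs indexed by a fixed finite set.
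\end{proof}

\section{The symmetric counterparts}
By Theorem~\ref{th:rep}, counterparts can differ only when gains and losses are tied. The quadruple (\ref{eq:profile}) then offers two comparisons at grade $s$. One compares the likelihoods of gaining and of losing at least $s$. The other compares the largest gain and the largest loss reached with likelihood at least $s$. For $\bp=(p,q,p',q')\in\,]0,1]^4$ we accordingly put
\[
x:=p\svee(-p'),\qquad y:=q\svee(-q'),\qquad z:=\langle p,q,-p',-q'\rangle_0.
\]
One checks directly that $z=x\svee y$, unless $x=-y\neq0$. Write $[x_1,\dots,x_n]$ for the sign of the first non zero entry, and $0$ if there is none. We define eleven \emph{tie rules}. The first two are
\[
\tau_{\mathrm{lik}}(\bp):=[x,y],\qquad\tau_{\mathrm{out}}(\bp):=[y,x].
\]
The nine others are indexed by $\kappa,\eta\in\{-1,0,1\}$:
\[
\tau_{\kappa,\eta}(\bp):=\begin{cases}
[z],&\text{if }x\neq-y,\\
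[-\eta x,\,z],&\text{if }x=-y\text{ and }|x|<1,\\
[\kappa x,\,z,\,\eta x],&\text{if }x=-y\text{ and }|x|=1.
\end{cases}
\]

\begin{defn}
Let $\tau$ be a tie rule. If $\sug(G)\neq\sug(H)$, put $V_\tau(G,H):=\symsug(G,H)$. Otherwise put
\[
V_\tau(G,H):=\tau(\bp(s))\,s,
\]
where $s$ is the largest grade in $]0,\sug(G)]$ such that $\tau(\bp(s))\neq0$. If there is no such grade, put $V_\tau(G,H):=0$.
\end{defn}

We can now state our main theorem.

\begin{thm}\label{th:main}
For a mapping $V$ from prospects to $L$, the following are equivalent.
\begin{itemize}
\item[(i)] $V$ is a symmetric counterpart.
\item[(ii)] $V$ is a counterpart, and $V(G,G)=0$ for every rectangle $G$.
\item[(iii)] $V=V_\tau$ for one of the eleven tie rules.
\end{itemize}
The eleven mappings $V_\tau$ are distinct. Hence there are exactly eleven symmetric ordinal counterparts of CPT.
\end{thm}
The proof is given in the Appendix.

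\begin{cor}\label{cor:strong}
Exactly one symmetric counterpart is invariant under exchanging the two coordinates in both diagrams. For a prospect on $K$ it is given by
\begin{equation}\label{eq:canon}
V(G,H)=\bigsvee_{\substack{s\in K\\0<s\leq\sug(G)\vee\sug(H)}}
\Big(s\swedge\big\langle G(s),G^*(s),-H(s),-H^*(s)\big\rangle_0\Big),
\end{equation}
where the outer sum does not depend on the placing of parentheses.
\end{cor}
\begin{proof}
The exchange swaps $x$ and $y$ and fixes $z$. It therefore swaps $\tau_{\mathrm{lik}}$ with $\tau_{\mathrm{out}}$, and $\tau_{\kappa,\eta}$ with $\tau_{-\kappa,-\eta}$. Only $\tau_{0,0}=[z]$ is fixed.

If $\sug(G)=\sug(H)$, the term of index $s$ in (\ref{eq:canon}) is $\tau_{0,0}(\bp(s))\,s$. If $s=\sug(G)>\sug(H)$, then $G(s),G^*(s)\geq s>H(s),H^*(s)$, so the last term is $s$. The opposite case is similar. Thus either all terms vanish, or a single term has the largest absolute value. Every bracketing then returns $V_{\tau_{0,0}}(G,H)$.
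\end{proof}

\begin{exmp}
The act $(1,s,-s)$ of Proposition~\ref{prop:paradox}\,(i) has $\bp(s)=(1,1,s,s)$. All eleven counterparts give it the value $s$, whereas $\symsug$ gives $0$.

Now let $0<s<t<1$, and consider a gain $s$ of likelihood $t$ against a loss $t$ of likelihood $s$. Here $\bp(s)=(t,s,s,t)$. The value is $s$ for $\tau_{\mathrm{lik}}$, $-s$ for $\tau_{\mathrm{out}}$, and $-\eta s$ for $\tau_{\kappa,\eta}$.
\end{exmp}

\begin{rem}
The proof gives a meaning to the two indices. The sign $\eta$ records whether the ratio of utility to weight increases or decreases along the scale. The sign $\kappa$ is a certainty effect: when $\kappa=1$, a side which reaches the top likelihood prevails over a side which only reaches the top outcome.
\end{rem}

\section{The case of separable counterparts}
Formula (\ref{eq:symsug}) reduces the gains to one grade and the losses to another before combining them. This can be reconciled with CPT, but only by giving up symmetry.

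\begin{thm}\label{th:sep}
There are exactly six separable counterparts. They are indexed by $\sigma\in\{-1,1\}$ and $\sigma_1\in\{-1,0,1\}$, and given by
\[
V(G,H)=\begin{cases}
\sigma s,&\text{if }\sug(G)=\sug(H)=s<1,\\
\sigma_1,&\text{if }\sug(G)=\sug(H)=1,\\
\symsug(G,H),&\text{otherwise.}
\end{cases}
\]
None of them is symmetric.
\end{thm}
\begin{proof}
Let $V=\Lambda\circ C$ be a separable counterpart. By Theorem~\ref{th:rep}, $V(G,\emptyset)=\sug(G)$ and $V(\emptyset,H)=-\sug(H)$. So all prospects tied at $s$ have the same value, namely $\Lambda(a_sb_s-\lambda c_sd_s)$. By Lemma~\ref{lem:level}, this is $\sigma s$ for $s\in I$ and $\sigma_1$ for $s=1$, with fixed $\sigma,\sigma_1\in\{-1,0,1\}$.

If $\sigma=0$, then for $s\in I$ both $C([s\times1],[s\times s])$ and $C([s\times s],[s\times s])$ have level $0$. But their difference $a_s(1-b_s)$ has level $s$, contradicting Lemma~\ref{lem:level}\,(i). Hence $\sigma\neq0$, and $V$ is not symmetric.

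For existence, take $a_t=b_t=\eps_t^3$ and $c_t=d_t=\eps_t$ in Example~\ref{ex:poly}. For a prospect tied at $s\in I$, (\ref{eq:sandwich}) and its analogue for $\mu^-$ give
\[
-2\lambda\eps_s\leq C(G,H)\leq2\eps_s^3-\lambda\eps_s^2<-\eps_s^3.
\]
So the value is $-s$. Exchanging $(a,b)$ with $(c,d)$ gives the value $s$. In both cases, $\lambda=2,1,\frac12$ gives $\sigma_1=\Lambda(1-\lambda)=-1,0,1$ respectively.
\end{proof}

\begin{rem}
When $\sigma_1=\sigma$, the two Sugeno integrals are combined by the operation which agrees with $\svee$ except that it sends $(x,-x)$ to $\sigma|x|$. This operation is the maximum for a linear order on $L$, so it is associative. It is the associative and non symmetric alternative to $\svee$ discussed in \cite{gra04,grdefo04}.
\end{rem}

\section{Consequences for decision making and perspectives}
In \cite{gra04} a choice is made between symmetry and associativity. Within Definition~\ref{def:cp}, both options now have a complete description. If gains and losses are to be summarized separately, then every tie below the top grade goes to the losses, or every such tie goes to the gains. If symmetry is required, then equal Sugeno integrals are not enough for gains and losses to cancel. The two diagrams must be compared hook by hook, with one of eleven rules.

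The choice among the eleven is immaterial when one side dominates the other. If $H\subsetneq G$, then $x,y\geq0$ at every grade, and all of them give
\[
V(G,H)=\max\{t\wedge p\mid(t,p)\in G\setminus H\}.
\]
Theorem~\ref{th:rep} also restricts loss aversion. For any counterpart and any rectangle $G=[t\times p]$, Lemma~\ref{lem:level} shows that $V(G,G)$ is $0$ or $\pm(t\wedge p)$. A simple fair bet which is worse than neutral is therefore worth as little as its loss alone.

\medskip

Two questions remain open. The first is to list the finitely many counterparts which are neither symmetric nor separable. The second is to describe the functionals which satisfy the analogues of (\textbf{A1})--(\textbf{A4}) but use more of the capacity than the two decumulative functions, for instance its ordinal M\"obius transform.

\appendix
\section{Proof of Theorem \ref{th:main}}
The main step is to compute the level of a difference of two hooks.

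\begin{lem}\label{lem:hook}
Consider a steep calibration with $(c,d,\lambda)=(a,b,1)$, and put $\rho_s:=a_s/b_s$ for $s>0$. Choose $s<t$ in $I$ and define a tie rule $\tau$ as follows.
\begin{itemize}
\item[(i)] If $\Lambda\rho_s<1$, then $\tau:=\tau_{\mathrm{out}}$.
\item[(ii)] If $\Lambda(1/\rho_s)<1$, then $\tau:=\tau_{\mathrm{lik}}$.
\item[(iii)] Otherwise $\tau:=\tau_{\kappa,\eta}$, where $\eta:=\sign\Lambda(\rho_t-\rho_s)$, and $\kappa:=\Lambda(\rho_s-1)$ if this level is $\pm1$, $\kappa:=0$ if not.
\end{itemize}
Then $\tau$ does not depend on the choice of $s,t$, and
\[
\Lambda\Phi(s;\bp)=\tau(\bp)\,s\qquad\text{for all }\bp\in\,]0,1]^4\text{ and }0\leq s\leq\min\bp.
\]
\end{lem}
\begin{proof}
We use Lemma~\ref{lem:level} throughout. Its part (iv) shows that $\tau$ is well defined. Both sides of the formula vanish if $s=0$ or $s=1$, so let $s\in I$. The hook $h(s;p,q)$ has measure $a_sb_p+a_qb_s-a_sb_s$. Hence
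\[
\Phi(s;\bp)=b_s\Psi,\qquad\Psi:=\rho_s(b_p-b_{p'})+(a_q-a_{q'}).
\]
The two differences in $\Psi$ have levels $x$ and $y$. Each of $x,y$ is either $0$ or larger than $s$ in absolute value. If $\rho_s\in\mathcal{O}$, then $\Lambda\Phi(s;\bp)=s\swedge\Lambda\Psi$.

(i) Here $a_s\leq\rho_s<1$, so $\rho_s\in\mathcal{O}$ and $s\leq\Lambda\rho_s<1$. By Lemma~\ref{lem:level}\,(iv), $\Lambda\rho_s=s$. The two terms of $\Psi$ have levels $s\swedge x$ and $y$. So $\Lambda\Psi=y$ if $y\neq0$, and $\Lambda\Psi=s\swedge x$ otherwise. This is the rule $\tau_{\mathrm{out}}$.

(ii) Exchange $a$ with $b$ and $(p,p')$ with $(q,q')$ in (i). This leaves $\Lambda$ and $\Phi$ unchanged.

(iii) Now $\rho_r\in\mathcal{O}$ and $\Lambda\rho_r=1$ for every $r\in\,]0,1]$, with $\rho_1=1$. We first show that
\begin{equation}\label{eq:eta}
\Lambda\big((\rho_{r'}-\rho_r)\,b_{r'}\big)=\eta r'\qquad(r<r'\text{ in }I).
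\end{equation}
By Lemma~\ref{lem:level}\,(iv), $|\Lambda(\rho_{r'}-\rho_r)|$ is always $0$, always $r$, always $r'$ or always $1$. Suppose it is always $r$, and take $r<r'<r''$. Then
\[
\rho_{r''}-\rho_{r'}=(\rho_{r''}-\rho_r)-(\rho_{r'}-\rho_r)
\]
has a level of absolute value at most $r$, whereas it should be $r'$. So this case does not occur, and each of the three others gives (\ref{eq:eta}).

The two terms of $\Psi$ have levels $x$ and $y$. Unless $x=-y\neq0$, we get $\Lambda\Psi=x\svee y=z$, as required. In the remaining case, both $\Psi$ and $\tau$ change sign when $(p,q)$ is exchanged with $(p',q')$, so we may assume $x=-y=t>0$. Then $p=q'=t$, both $q$ and $p'$ lie in $[s,t[$, and $z=q\svee(-p')$. We have
\[
\Psi=(\rho_s-\rho_t)\,b_t+E,\qquad E:=\rho_qb_q-\rho_sb_{p'}.
\]
Using (\ref{eq:eta}) in the second line below,
\[
\Lambda E=\begin{cases}
z,\ \text{with }s<|z|<t,&\text{if }q\neq p',\\
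\eta q,&\text{if }q=p'>s,\\
0,&\text{if }q=p'=s.
\end{cases}
\]
In particular $|\Lambda E|<t$.

Suppose $t<1$. The first term of $\Psi$ has level $-\eta t$. So $\Lambda\Psi=-\eta t$ if $\eta\neq0$, and $\Lambda\Psi=\Lambda E=z$ if $\eta=0$. This is the rule $[-\eta x,z]$.

Suppose $t=1$. The first term of $\Psi$ is $\rho_s-1$. If $\kappa\neq0$, then $\Lambda\Psi=\kappa$. If $\kappa=0$, there is a fixed $\sigma\in\{-1,0,1\}$ such that $\Lambda(\rho_r-1)=\sigma r$ for all $r\in I$. The identity $\rho_{r'}-\rho_r=(\rho_{r'}-1)-(\rho_r-1)$ shows that $\sigma=\eta$. So the first term has level $\eta s$. Hence $\Lambda\Psi=z$ if $z\neq0$, and $\Lambda\Psi=\eta q$ if $z=0$. This is the rule $[\kappa x,z,\eta x]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Consider a calibration as in Lemma~\ref{lem:hook}. By that lemma, the $j$-th term of (\ref{eq:hooks}) has level $\tau(\bp(t_j))\,t_j$. The non zero levels have distinct absolute values, so the level of the sum is the last of them, or $0$ if there is none. Together with Theorem~\ref{th:rep}\,(i), this gives
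\begin{equation}\label{eq:final}
\Lambda\circ C=V_\tau.
\end{equation}

(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Write $V=\Lambda\circ C$ as in Theorem~\ref{th:rep}. By hypothesis, $\mu^+(H)-\mu^-(H)$ has level $0$ for every rectangle $H$. An intersection of rectangles is a rectangle, so inclusion and exclusion extend this to every diagram $H$. By Lemma~\ref{lem:level}\,(i),
\[
V(G,H)=\Lambda\big(\mu^+(G)-\mu^+(H)\big).
\]
Replace $(c,d,\lambda)$ by $(a,b,1)$. The new calibration is homogeneous. It satisfies (\ref{eq:steep}), because the left-hand sides have level $t$ and the right-hand sides level $r$. It has the same $\Lambda$, and so defines the same $V$. By (\ref{eq:final}), $V=V_\tau$ for a tie rule $\tau$.

(iii)$\Rightarrow$(i). In Example~\ref{ex:poly} take $(c,d,\lambda)=(a,b,1)$, with $a,b$ as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$a_t$ & $b_t$ & $\rho_t$ & rule given by Lemma~\ref{lem:hook}\\ \hline
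$\eps_t^2$ & $\eps_t$ & $\eps_t$ & $\tau_{\mathrm{out}}$\\
$\eps_t$ & $\eps_t^2$ & $1/\eps_t$ & $\tau_{\mathrm{lik}}$\\
$2^\kappa\eps_t+\eta\eps_t^2$ & $\eps_t$ & $2^\kappa+\eta\eps_t$ & $\tau_{\kappa,\eta}$\\ \hline
\end{tabular}
\end{center}
By (\ref{eq:final}) and Theorem~\ref{th:rep}, every $V_\tau$ is a counterpart. It is symmetric because $\mu^+=\mu^-$.

Finally, $V_\tau$ determines $\tau$, since its value at $(h(s;p,q),h(s;p',q'))$ is $\tau(\bp)\,s$. Let $r<s<t$ in $I$. At the quadruples $(s,r,r,t)$ and $(t,r,r,s)$, the rule $\tau_{\mathrm{lik}}$ takes the values $1,1$, the rule $\tau_{\mathrm{out}}$ takes $-1,-1$, and every $\tau_{\kappa,\eta}$ takes $-1,1$. Moreover
\[
\tau_{\kappa,\eta}(s,r,r,s)=-\eta,\qquad
\tau_{\kappa,\eta}(1,s,r,1)+\tau_{\kappa,\eta}(1,r,s,1)=2\kappa.
\]
Hence the eleven counterparts are distinct.
\end{proof}

\end{document}
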